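# LAGRANGE MULTIPLIERS FOR ALLOCATION GAMES WITH SEVERAL STAGES OF SIMULTANEOUS MOVES

Claude

*Autonomous unpublished manuscript*

> Two opponents allocate resources among $m$ independent cells in $T$ stages. They move simultaneously at each stage and observe the result before the next. Each cell is an arbitrary finite game with payoff in $[0,1]$. Each side has a fixed number of resources, a separate budget for every stage, and always an action that costs nothing. We prove that, for fixed $T$ and large $m$, the value per cell is given to any prescribed accuracy by a finite max-min of averaged single-cell Lagrangians, uniformly over all such games. The worst gap between the true and the convexified value is $O(\sqrt{\log m/m})$ for $T\le2$. For $T\ge3$ it lies between two negative powers of the $(T-2)$-fold iterate of $\log^*m$. The lower bound uses exponentially many actions; with at most $K$ actions per decision the gap is $O(\sqrt{\log K}\,m^{-1/4^T})$. If moves may remain concealed, uniform approximation fails already with three stages.

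WHEN resources are divided among many independent cells, Lagrange multipliers allow each cell to be treated by itself. Everett [1] showed that this requires nothing of the strategy sets, and observed that the gaps left by the method lose their importance as the cells become numerous. The Shapley–Folkman lemma later made the observation precise [2, 3]. Everett closed with a warning that his theorem fails when two opposed sides allocate resources.

Pugh [4] and Pearsall [5] treated one allocation followed by a reply, and Penn [6] treated one simultaneous exchange. Lagrangian procedures were also proposed for campaigns of many stages [7]. Error bounds of order $m^{-1/2}$ are known for multistage games between teams of identical agents with fixed finite state and action sets [8], and for unlike cells under a single controller [9]. We know of no published bound for several stages of simultaneous play over unlike cells.

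In a single exchange only the marginal strategy in each cell affects the expected payoff. When another exchange is to follow, the value of a position is nonlinear in the outcomes of the cells, and a player can gain by correlating his secret choices across them. We shall show that many cells convexify the game nevertheless, and that the number of cells required grows by one application of the tower function with each stage after the second.

## FORMULATION

A *node of height* $0$ carries a payoff $H(\theta)\in[0,1]$. A node $\theta$ of height $h\ge1$ has finite action sets for the two players, Max and Min, with cost vectors $C_\theta(x),D_\theta(y)\in\mathbb R_+^n$. To each pair $(x,y)$ it assigns a finitely supported distribution of successors of height $h-1$. Each player has at every node a *free* action, of cost zero.

A *cell game* is a list $\theta_1,\dots,\theta_m$ of nodes of height $T$. At each stage the players simultaneously choose one action in every cell, subject to

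$$\frac1m\sum_iC_{\theta_i}(x_i)\le\mathbf 1,\qquad \frac1m\sum_iD_{\theta_i}(y_i)\le\mathbf 1 .$$

Any positive budgets take this form in suitable units. Unspent resources are not carried forward. The cells then pass independently to their successors, and both players observe everything. At the end Max receives the average payoff of the cells. Payoffs earned along the way can be recorded in the nodes and paid at the end. Let $V$ be the value in mixed strategies, which may correlate the cells arbitrarily.

A *population* is a finitely supported probability measure $\nu$ on nodes of one height. We write $\nu(f)=\int f\,d\nu$. The population of a list is its empirical distribution. A *fractional move* $p$ for Max assigns a mixed action $p_\theta$ to each node, with $\int C_\theta(p_\theta)\,d\nu\le\mathbf 1$. Fractional moves $q$ for Min are defined likewise. The expected population of successors, $\nu[p,q]$, is affine in each of $p$ and $q$.

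For a continuous function $U$ of populations we define two operators:

- $S^\circ U(\theta_1,\dots,\theta_m)$ is the value of one actual stage whose payoff is $U$ of the population of successors.
- $SU(\nu)$ is the value, in mixed strategies, of the game with fractional moves and payoff $U(\nu[p,q])$. It exists by the minimax theorem for continuous games on compact sets.

Neither operator increases uniform distances. Backward induction gives $V$ by $T$ applications of $S^\circ$ to $\nu(H)$. The *convexified value* $W$ is obtained by $T$ applications of $S$; the continuity needed for this is established below. The *gap* is

$$\Gamma_T(m)=\sup|V-W|,$$

taken over all games with $m$ cells, $T$ stages and $n$ resources per side.

A *formula of size* $N$ is a function

$$U(\nu)=\max_{A\in\mathcal A}\ \min_{f\in A}\ \nu(f),$$

where the $A$ are nonempty subsets of a family of at most $N$ functions of a single node, each of oscillation $\sup f-\inf f\le1$. By distributivity it is also a min-max of the same averages. It is 1-Lipschitz in the maximum norm of these averages.

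Finally, $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(j+1)=2^{\mathrm{Tow}(j)}$, with nonintegral arguments rounded up. We let $\log^*m$ be the largest integer $j$ with $\mathrm{Tow}(j)\le m$.

## MAIN THEOREM AND ITS INTERPRETATION

**THEOREM 1**

1\. *$n$ and $T$ are fixed. The positive constants $c_1,c_2,c_3$ depend only on them.*

2\. *When $T\ge3$, $\ell$ is obtained by applying $\log^*$ to $m$ a total of $T-2$ times, and $m$ is large enough that $\ell\ge1$.*

→3. *For every $\varepsilon>0$ there are a formula $U$ and a number $m_0$, depending only on $n,T,\varepsilon$, such that $U$ is within $\varepsilon$ of both $V$ and $W$ for every cell game with $m\ge m_0$.*

→4. *For $T\le2$ and $m\ge2$, $\Gamma_T(m)\le c_1\sqrt{\log m/m}$. For $T\ge3$,*

$$c_2\,\ell^{-36}\le\Gamma_T(m)\le c_3\,\ell^{-1/(2n+4)} .$$

→5. *For $T\ge3$ there is an $m$-cell game, using one resource per side and no chance moves, whose value $V$ falls by at least $c_2\ell^{-36}$ when every cell is duplicated and the total budgets are doubled.*

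### Discussion

Conclusion 3 is the decomposition into cells. The functions in our formula are Lagrangians, computed backward within one cell, in which each player is charged according to a finite list of multiplier vectors. The lists do not depend on the game. The cells interact only through the averages of these functions. It follows in particular that $W$ is the limit of $V$ when every cell is replicated many times.

Conclusion 5 limits every method of this kind. A rule that depends only on averages of single-cell quantities, and on the budgets per cell, gives the same answer for a game and its double. It must therefore err by at least $c_2\ell^{-36}/2$ on one of them.

## THE SUPPORT THEOREM

The main step toward the upper bound is that a player needs only a bounded amount of secret randomness common to all cells.

**THEOREM 2**

1\. *$P$ and $Q$ are compact convex sets of any finite dimension, and $u:P\times Q\to[0,1]^N$ is affine in each argument.*

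2\. *$F:[0,1]^N\to\mathbb R$ is 1-Lipschitz in the maximum norm, $v$ is the mixed value of the game $F(u(p,q))$, and $0<\varepsilon<1$.*

→3. *For some $k\le\mathrm{Tow}(O(N/\varepsilon^2))$, depending only on $N$ and $\varepsilon$, there are $p^1,\dots,p^k\in P$ with*

$$\frac1k\sum_jF(u(p^j,q))\ge v-\varepsilon\qquad\text{for all }q\in Q .$$

The usual sparse strategies [10, 11] have size growing with the number of replies available to the opponent. Here the size is independent of $Q$, although $F$ need be neither convex nor concave. The proof uses the energy increments of regularity lemmas [12]. No single partition need serve against every reply, so Max chooses the partition secretly at random.

*Proof.* By uniform continuity Max has a strategy $p(\omega)$, on a finite probability space $\Omega$, that guarantees $v-\varepsilon$. The functions $\omega\mapsto u(p(\omega),q)$, for $q\in Q$, form a compact convex set $\mathcal K\subset L^2(\Omega;\mathbb R^N)$. Every $z\in\mathcal K$ satisfies $EF(z)\ge v-\varepsilon$.

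Put $R=\lceil N/\varepsilon^2\rceil$. We construct successively finer partitions $\mathcal B_0,\dots,\mathcal B_R$ of $\Omega$, beginning with the trivial one. Let $b_j$ be the number of atoms of $\mathcal B_j$, and $E_j$ the conditional expectation.

Given $\mathcal B_j$, regard $E_jz$ as a point of $[0,1]^{Nb_j}$, and cover this cube by $R^{Nb_j}$ closed cubes of side $1/R$. Their preimages cover $\mathcal K$ by compact convex pieces. In each nonempty piece select a $z$ minimizing the norm of $z^\perp=z-E_jz$. Refine $\mathcal B_j$ so that every coordinate of every selected $z$ varies by at most $1/R$ on each new atom. This defines $\mathcal B_{j+1}$, with

$$b_{j+1}\le b_j\,R^{\,NR^{Nb_j}} .$$

Each step costs a bounded number of exponentiations, so $b_R\le\mathrm{Tow}(O(R))$.

Let $w\in\mathcal K$ and $\Delta_j=\|E_{j+1}w-E_jw\|$. Let $z$ be the point selected at step $j$ in a piece containing $w$. Convexity of the piece and minimality of $z$ give the first inequality in

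$$\begin{aligned}\|z^\perp\|^2&\le\langle w-E_jw,\ z^\perp\rangle\\&=\langle E_{j+1}w-E_jw,\ z^\perp\rangle+\langle w-E_{j+1}w,\ z-E_{j+1}z\rangle\\&\le\Delta_j\|z^\perp\|+N/R .\end{aligned}$$

Hence $\|z^\perp\|\le\Delta_j+\varepsilon$. Also $\|E_jw-E_jz\|\le\sqrt N/R\le\varepsilon$. Therefore

$$EF(E_jw)\ge EF(z)-\|E_jw-z\|\ge v-3\varepsilon-\Delta_j .$$

By orthogonality $\sum_j\Delta_j^2\le N$, so the average of $\Delta_0,\dots,\Delta_{R-1}$ is at most $\varepsilon$.

Now let Max draw $j<R$ uniformly, draw $\omega$, and play $(E_jp)(\omega)\in P$. Against the $q$ corresponding to $w$ the outcome is $(E_jw)(\omega)$. He thus obtains at least $v-4\varepsilon$, using at most $Rb_R$ points. For any $k\ge Rb_R/\varepsilon$, rounding the probabilities to multiples of $1/k$ loses at most $\varepsilon$ more. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

## PROOF OF THE UPPER BOUND

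In this section implied constants depend only on $n$.

### Rounding Fractional Moves

**LEMMA 1.** *Let $X_1,\dots,X_m$ be independent, nonnegative and finitely valued, with $\sum EX_i\le m$. The least number of terms whose deletion leaves a sum at most $m$ has expectation at most $5\sqrt m$.*

*Proof.* Let $J(t)$ count the terms exceeding $t$, and let $Z=\sup_t(J(t)-EJ(t))\ge0$. After the $\lceil Z\rceil$ largest terms are deleted, at most $EJ(t)$ terms exceed $t$. Integration over $t\ge0$ shows that the remaining sum is at most $\sum EX_i$.

By symmetrization, $EZ\le2E\sup_t|\sum_i\sigma_i1[X_i>t]|$, with independent fair signs $\sigma_i$. Once the $X_i$ are sorted, these are partial sums of a simple random walk. Doob's inequality gives $EZ\le4\sqrt m$. ∎

To *round* a fractional move $p$, draw the actions $x_i\sim p_{\theta_i}$ independently. Then, for each resource, reset to a free action the fewest cells that restore its budget. The expected fraction of cells reset is at most $5n/\sqrt m$.

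**LEMMA 2.** *If $U$ is a formula of size $N$, then on every list of $m$ nodes*

$$|S^\circ U-SU|\le\big(5n+\sqrt{\ln2N}\big)/\sqrt m .$$

*Proof.* Max draws $p$ from an optimal strategy for $SU$ and rounds it. Any feasible reply, averaged over identical nodes, is a fractional move $q$. Given $p$, and before any resetting, the successors are independent and have expected population $\nu[p,q]$. By Hoeffding's maximal inequality, the largest deviation among the $N$ averages has expectation at most $\sqrt{\ln(2N)/(2m)}$. Resetting changes each average by at most the fraction of cells reset. This proves one inequality, and the other is symmetric. ∎

### Pricing the Choice of One Player

**LEMMA 3.** *For each $\theta$ in some set, let $Z_\theta$ be a compact convex Euclidean set and $G_\theta:Z_\theta\to\mathbb R_+^l$ an affine cost that vanishes somewhere. Let $g_1,\dots,g_s$ be functions of $(\theta,z)$, concave and continuous in $z$, each of oscillation at most 1. For a probability vector $\pi$ and $\lambda\in\mathbb R_+^l$ put*

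$$f_{\pi,\lambda}(\theta)=\max_{z\in Z_\theta}\Big[\sum_j\pi_jg_j(\theta,z)+\lambda\cdot(\mathbf 1-G_\theta(z))\Big].$$

*Each $f_{\pi,\lambda}$ has oscillation at most 1. For $0<\varepsilon<1$ there is a list of at most $(3(s+l)/\varepsilon)^{s+l}$ pairs $(\pi,\lambda)$ such that, for every population $\nu$,*

$$\max\Big\{\min_j\int g_j(\theta,z_\theta)\,d\nu\ :\ \int G_\theta(z_\theta)\,d\nu\le\mathbf 1\Big\}$$

*is within $\varepsilon$ of the minimum of $\nu(f_{\pi,\lambda})$ over the list.*

*Proof.* By the concave-convex minimax theorem the displayed maximum equals $\inf_{\pi,\lambda}\nu(f_{\pi,\lambda})$. Let $g_j$ take values in $[\gamma_j,\gamma_j+1]$. Since costs are nonnegative and can vanish, $f_{\pi,\lambda}-\pi\cdot\gamma-\lambda\cdot\mathbf 1$ takes values in $[0,1]$. This bounds the oscillation. Comparison with $\lambda=0$ also shows that we may take $\lambda\in[0,1]^l$.

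Round each coordinate of $\lambda$ upward to a positive multiple of $1/\lceil2l/\varepsilon\rceil$. This raises $f_{\pi,\lambda}$ by at most $\varepsilon/2$. Next cover the simplex by $\lceil2s/\varepsilon\rceil^s$ closed cubes of side at most $\varepsilon/(2s)$. Replace $\pi$ by a fixed probability vector in its cube that minimizes $\pi\cdot\gamma$. This raises $f_{\pi,\lambda}$ by at most $\varepsilon/2$ more. ∎

### Pricing a Simultaneous Stage

**LEMMA 4.** *If $U$ is a formula of size $N$ and $0<\varepsilon<1$, then $SU$ is uniformly within $\varepsilon$ of a formula of size $\mathrm{Tow}(O(N/\varepsilon^2))$. If $N=1$, size $O(\varepsilon^{-2n-2})$ suffices.*

*Proof.* Apply Theorem 2 to the $N$ averages, each shifted into $[0,1]$. With $k$ independent of $\nu$, the value $SU(\nu)$ is within $\varepsilon$ of

$$\max_{p^1,\dots,p^k}\ \min_q\ \frac1k\sum_jU(\nu[p^j,q]).\tag{1}$$

Write $U=\min_B\max_{f\in B}\nu(f)$. Let $f(\theta;p_\theta,q_\theta)$ be the expectation of $f$ at the successor of $\theta$. The average in (1) equals

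$$\min_{B_1,\dots,B_k}\ \max_{f_1\in B_1,\dots,f_k\in B_k}\int\frac1k\sum_jf_j(\theta;p^j_\theta,q_\theta)\,d\nu .$$

The outer minimum commutes with $\min_q$. For each $(B_1,\dots,B_k)$ apply Lemma 3 with signs reversed, treating $(\theta,p^1_\theta,\dots,p^k_\theta)$ as the node and $q_\theta$ as the choice. Up to $\varepsilon$, the minimum over $q$ becomes a min-max of averages of functions $g(\theta,p^1_\theta,\dots,p^k_\theta)$. Each $g$ has oscillation at most 1. It is also a minimum, over the actions of Min, of functions affine in $(p^1_\theta,\dots,p^k_\theta)$, and hence is concave and continuous.

Rewrite this min-max as a max-min. Its outer maximum commutes with the maximum in (1). Apply Lemma 3 to each inner minimum, with $l=kn$ constraints, one budget for each $p^j$. The result is a formula within $3\varepsilon$ of $SU$. Its size is bounded by a fixed number of exponentiations of $k+N+n+1/\varepsilon$.

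If $N=1$, the payoff is affine in each move, and (1) is exact with $k=1$. The first application of Lemma 3 then yields a plain maximum of $O(\varepsilon^{-n-1})$ averages. The second treats each of them with $s=1$. In both cases, replace $\varepsilon$ by $\varepsilon/3$. ∎

### Completion of the Argument

Let $U_0=\nu(H)$, and let $U_h$ be the formula supplied by Lemma 4 within $\varepsilon$ of $SU_{h-1}$. Inductively, the convexified value at height $h$ is within $h\varepsilon$ of $U_h$. As $\varepsilon$ is arbitrary, it is a uniform limit of formulas and is therefore continuous. Thus the next application of $S$ is legitimate.

The sizes are bounded by

$$N_1=O(\varepsilon^{-2n-2}),\qquad N_h=\mathrm{Tow}(O(N_{h-1}/\varepsilon^2)).$$

Put $m_h=\lceil cN_h/\varepsilon^2\rceil$ for $h\ge1$. For a sufficiently large $c=c(n)$, the error in Lemma 2 is at most $\varepsilon$ for each of $U_0,\dots,U_h$ whenever $m\ge m_h$. Moreover $m_h\le\mathrm{Tow}(m_{h-1})$ for $h\ge2$. Once all $T$ rounding errors are at most $\varepsilon$, induction gives

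$$|V-U_T|\le2T\varepsilon,\qquad|V-W|\le3T\varepsilon.\tag{2}$$

This proves conclusion 3.

For $T\ge3$ we need only $m\ge m_{T-1}$, which follows from $\ell\ge m_1=O(\varepsilon^{-2n-4})$. This gives the upper bound in conclusion 4. For $T\le2$, take $\varepsilon=1/m$ and use the errors of Lemma 2 directly. Only $U_0$ and $U_1$ enter them, and $\ln N_1=O(\log m)$. ∎

## PROOF OF THE LOWER BOUND

We shall compel a player to announce the same very long message in every cell. The opponent tests the message with a short random fingerprint, as in the familiar test for equality [13]. He might make an honest player look inconsistent by varying his own key from cell to cell. His key is therefore tested by a still shorter one, and so on.

Repeated logarithmic shortening is the device of Cole and Vishkin [14], and competing parties check one another in the refereed games of Feige and Kilian [15]. Here the whole chain fits into one simultaneous stage. Constants in this section may depend on $T$.

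### Checks

A *check* for a finite set $A$ consists of a finite set $R$ of keys, a *label* $d(x,y)$ for each $x,y\in A\times R$, and a real function $\Phi$ of two labels. It must satisfy, whenever $x=(a,r)$ with $a$ fixed and $r$ uniform, and for all $y,y'$,

$$\begin{aligned}E\,\Phi(d(x,y),d(x,y'))&\ge1[y\ne y'],\\E\,\Phi(d(y,x),d(y',x))&\le-1[y\ne y'].\end{aligned}\tag{3}$$

**LEMMA 5.** *In each of any number of cells let the players simultaneously choose $x_i=(a_i,r_i)$ and $y_i=(b_i,s_i)$ in $A\times R$, and put $d_i=d(x_i,y_i)$. If $|f_i|\le\frac12$, the game with payoff*

$$\operatorname{avg}_if_i(a_i,b_i)+\operatorname{avg}_{i,j}\Phi(d_i,d_j)$$

*has the same value $v$ as the matrix game $\operatorname{avg}_if_i(a,b)$ on $A\times A$.*

*Proof.* Max draws $a$ optimally for the matrix game, draws $r$ uniformly, and uses $(a,r)$ in every cell. Suppose the most frequent of the $y_i$ occurs in a fraction $1-\delta$ of the cells. The first term has expectation at least $v-\delta$. At least a fraction $\delta$ of the ordered pairs $(i,j)$ have $y_i\ne y_j$, so by (3) the second term has expectation at least $\delta$. The argument for Min is symmetric. ∎

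**LEMMA 6.** *Let $|A|\ge2$ and $t=\log^*|A|$. Then $A$ has*

(i) *a check with $|\Phi|\le2$ and at most $2^{O(t)}$ labels;*

(ii) *a check whose labels are pairs $(\xi,\zeta)$ of real numbers of magnitude $O(t^{18})$, with $\Phi=(\zeta-\zeta')^2-(\xi-\xi')^2$.*

*Proof.* Put $L=4t$, $\eta=1/(2L^4)$ and $g=32/\eta^2$. Define

$$M_1=\max(|A|,g^2),\qquad M_{k+1}=\max(\lceil g\ln M_k\rceil,\ g^2).$$

This sequence is nonincreasing. If $M_k\le e^g$, all later terms equal $g^2$. Otherwise $M_{k+1}\le\lceil\ln^2M_k\rceil$, and two such steps take $M_k$ below $\log_2M_k$. Hence $M_L=g^2=O(L^{16})$.

Embed $A$ in $[M_1]=\{1,\dots,M_1\}$ and let $R=[M_2]\times\dots\times[M_L]$. Within this proof an action is thus a string $x=(x_1,\dots,x_L)$. In both checks the label is $d(x,y)=(e(x,y),e(y,x))$. We call its two entries the *records* of Max and Min. Exchanging the records will reverse the sign of $\Phi$, and equal labels will give $\Phi=0$. So it suffices to verify the first line of (3) for $y\ne y'$. Let $J=\{k:y_k\ne y'_k\}$.

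(i) For $k<L$ choose $h_k:[M_k]\times[M_{k+1}]\to[8]$ such that any two rows agree in at most a quarter of the columns. This is possible because, by Hoeffding's inequality, a random choice fails for a given pair of rows with probability at most $e^{-M_{k+1}/32}\le M_k^{-2}$. Put

$$e(x,y)=\big(h_1(x_1,y_2),\dots,h_{L-1}(x_{L-1},y_L),\ x_L\big).$$

Given two labels, let $\alpha$ be the last position at which the records of Max differ, and $\beta$ the last at which those of Min differ, with 0 for equal records. Put $\Phi=2\operatorname{sign}(\beta-\alpha)$.

If $k=\max J$, then always $\alpha<k$, while $\beta=k$ with probability at least $3/4$. Thus $E\Phi\ge1$. There are at most $(8^{L-1}M_L)^2$ labels.

(ii) For $k<L$ choose an $M_k\times M_{k+1}$ matrix $\chi_k$ of signs such that the difference of any two rows, or of any two columns, has mean within $\eta$ of 0 and mean square within $\eta$ of 2. By Hoeffding's inequality a random matrix fails with probability at most $4M_k^2e^{-\eta^2M_{k+1}/8}<1$. Put

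$$e(x,y)=\sum_{k<L}k\,\chi_k(x_k,y_{k+1})+3L^2x_L ,$$

which is $O(L^{18})$. Then

$$\xi-\xi'=\sum_{k\in J,\ k\ge2}(k-1)\big[\chi_{k-1}(x_{k-1},y_k)-\chi_{k-1}(x_{k-1},y'_k)\big],$$

$$\zeta-\zeta'=\sum_{k\in J,\ k<L}k\big[\chi_k(y_k,x_{k+1})-\chi_k(y'_k,x_{k+1})\big]+3L^2(y_L-y'_L).$$

Each of the two sums has magnitude at most $L^2$. If $L\in J$, it follows that $\Phi\ge3L^4$.

Suppose $L\notin J$. Within each sum the brackets are independent. Each has mean within $\eta$ of 0 and mean square within $\eta$ of 2, except the bracket containing $x_1$, which is a constant of magnitude at most 2. Expanding the squares gives

$$E(\zeta-\zeta')^2\ge2\sum_{k\in J}k^2-\eta L^4,$$

$$E(\xi-\xi')^2\le2\sum_{k\in J}(k-1)^2+2\cdot1[2\in J]+\eta L^4 .$$

Every $k\in J$ contributes at least 2 to the difference. Hence $E\Phi\ge2-2\eta L^4=1$. ∎

### Producing the Penalty

The double average in Lemma 5 is not a sum over cells. It must arise as the value of the later stages. We have one way of producing it for each kind of check.

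*By a budget.* Let the cells carry numbers $X_i\in[-\frac14,\frac14]$, with mean $\bar X$. In each cell a player chooses $w_i\in[-\frac12,\frac12]$ at cost $2w_i+1$ and earns $w_i(1+2X_i)-w_i^2$, which lies in $[-1,1]$. His budget says that $\bar w\le0$. His average earnings are

$$\operatorname{Var}X+(1+2\bar X)\bar w-\operatorname{avg}_i(w_i-X_i+\bar X)^2 .\tag{4}$$

The maximum is $\operatorname{Var}X=\frac12\operatorname{avg}_{i,j}(X_i-X_j)^2$, attained at $w_i=X_i-\bar X$. To keep the action set finite, restrict $w_i+\frac12$ to multiples of a small $\tau>0$. Rounding downward preserves the budget and loses at most $3\tau$.

*By a matrix game.* Let the cells carry labels $d_i\in\mathcal D$, with $|\Phi|\le2$. Max names $e\in\mathcal D$, Min simultaneously names $\varphi\in\{-2,2\}^{\mathcal D}$, and the payoff is

$$\operatorname{avg}_i\big[\Phi(d_i,e)+\varphi(d_i)-\varphi(e)\big].\tag{5}$$

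The value is $\operatorname{avg}_{i,j}\Phi(d_i,d_j)$. Max secures it by naming the label of a random cell. Min secures it by a random $\varphi$ with $E\varphi(e)=\operatorname{avg}_i\Phi(d_i,e)$ for every $e$. The bracket has magnitude at most 6.

### The Game

Number the stages by height, so that stage $T$ is played first. Let $A_{T-1}=\{-1,1\}^m$. For $h=T-1,\dots,3$ take check (i) for $A_h$, with labels $\mathcal D_h$ and function $\Phi_h$, and put

$$A_{h-1}=\mathcal D_h\times\{-2,2\}^{\mathcal D_h}.$$

For $A_2$ take check (ii), with function $\Phi_2$ and with $|\xi|,|\zeta|\le B$, where $B\ge1$.

Lemma 6(i) gives $\log^*|A_{h-1}|\le\log^*\log^*|A_h|+O(1)$. Hence $\log^*|A_2|\le\ell+O(1)$, and we may take $B=O(\ell^{18})$. Put $\kappa_2=1/(32B^2)$ and $\kappa_{h+1}=\kappa_h/12$.

Cell $i$ is played as follows. Only the last stage has costs.

- **Stage $T$.** Min chooses a sign $\sigma$.
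- **Stage $T-1$.** Both players choose an element of $A_{T-1}$ and a key, which produces a label. If Max chose $a$, the cell pays $\frac12\kappa_{T-1}\,\sigma\,a(i)$, where $a(i)$ is the $i$th coordinate of $a$.
- **Stage $h$, for $T-2\ge h\ge2$.** Both choose an element of $A_h$ and a key, which produces a label. The cell pays $\kappa_h/12$ times the bracket in (5). The bracket is formed from $\Phi_{h+1}$, the cell's label from stage $h+1$, the first component of Max's element and the second component of Min's.
- **Stage 1.** Max faces the budget problem (4) with $X=\zeta/(4B)$, and Min faces it with $X=\xi/(4B)$. The cell pays Max's earnings less Min's.

Now take $r$ copies of every cell. The following values hold in every position, to within $3\tau$, and exclude payments already made. By (4), the last stage is worth $\kappa_2\operatorname{avg}\Phi_2$, the average being over pairs of cells. By Lemma 5, (5) and induction, the last $h$ stages are worth $\kappa_{h+1}\operatorname{avg}\Phi_{h+1}$ for $h\le T-2$. One more application of Lemma 5 shows that the last $T-1$ stages are worth

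$$\tfrac12\kappa_{T-1}\max_{a\in\{-1,1\}^m}\operatorname{avg}_i\bar\sigma_i\,a(i)=\tfrac12\kappa_{T-1}\operatorname{avg}_i|\bar\sigma_i| ,$$

where $\bar\sigma_i$ is the mean of the signs in the copies of cell $i$.

For $r=1$ this equals $\kappa_{T-1}/2$ whatever Min does. For even $r$ he can make it zero. Choose $\tau\le\kappa_{T-1}/24$. The total payoff of a cell lies in $[-3,3]$. After rescaling to $[0,1]$, the value for $r=1$ exceeds the value for every even $r$ by at least $\kappa_{T-1}/24\ge c_2\ell^{-36}$.

The case $r=2$ is conclusion 5. As $r\to\infty$ the values tend to $W$, by conclusion 3. This gives the lower bound in conclusion 4 and completes the proof of Theorem 1. ∎

It also follows that the tower in Theorem 2 cannot be replaced by a fixed number of exponentials, since the resulting upper bound for $\Gamma_3$ would contradict this lower bound. Gowers [16] established the corresponding fact for graph regularity.

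## THE SAMPLING THEOREM

The game just constructed has at least $2^m$ actions at some nodes. With action sets of moderate size the gap falls as a power of $m$, even if no two cells are alike.

**THEOREM 3**

1\. *In a cell game, each player has at most $K$ actions at every node, where $K\ge2$.*

→2. *$|V-W|\le c\,T\sqrt{\ln K}\ m^{-1/4^T}$, where $c$ depends only on $n$.*

The proof shows that a small random sample of cells determines the value. It adapts the conditioning argument of Raghavendra and Tan [17] and Brandão and Harrow [18]. A related sampling theorem for cooperative games appears in [19].

Say that $U$ has *degree* $k$ if $U(\nu)=\int\phi\,d\nu^{\otimes k}$ with $0\le\phi\le1$. For such $U$ the rounding in Lemma 2 gives

$$|S^\circ U-SU|\le5nk/\sqrt m+k^2/m.\tag{6}$$

Indeed, the right side bounds the probability that $k$ independently selected cells include a reset cell or a repetition.

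**LEMMA 7.** *Under the hypothesis of Theorem 3, if $U$ has degree $k$ and $\theta_1,\dots,\theta_M$ are drawn independently from $\nu$, then*

$$|E\,S^\circ U(\theta_1,\dots,\theta_M)-SU(\nu)|\le c'k\sqrt{\ln K}\,M^{-1/4},$$

*where $c'$ depends only on $n$.*

*Proof.* We may assume $M\ge16$ and $k\le M^{1/4}$. Let Max draw $p$ from an optimal strategy for $SU(\nu)$ and round it on the sample. Given $p$, the costs, with the sampling included, are independent with means at most $\mathbf 1$. Thus Lemma 1 applies.

Let $y$ be a best reply of Min, as a function of the sample. Permute the pairs $(\theta_i,y_i)$ at random and call them $Z_1,\dots,Z_M$. This sequence is exchangeable, and its nodes, again written $\theta_i$, are independent with law $\nu$.

Let $\psi(z_1,\dots,z_k)$ be the expectation of $\phi$ at the successors of $k$ such pairs, taken over $p$, the actions drawn from it, and the transitions. As in (6),

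$$E\,S^\circ U\ge E\psi(Z_1,\dots,Z_k)-5nk/\sqrt M-k^2/M .$$

For every fractional move $q$, optimality gives $\int\psi\,d(\nu\otimes q)^{\otimes k}\ge SU(\nu)$. Here $\nu\otimes q$ is the joint law of a node and Min's action. It remains to approximate the law of $k$ of the $Z_i$ by a mixture of such products.

*Near independence.* Let $\mu_t$ be the law of $Z_{t+1}$ given $Z_{\le t}$. Let $\rho$ be the product of $\nu$ with the uniform law on $[K]$, and put $a_t=E\,\mathrm{KL}(\mu_t\|\rho)$, where KL is relative entropy. By exchangeability $\mu_t$ is a martingale, so $a_t$ is nondecreasing. The chain rule gives $\sum_{t<M}a_t\le M\ln K$. Hence $a_t\le2\ln K$ for $t\le M/2$.

Some multiple $t$ of $k$ with $t+k\le\sqrt M$ therefore satisfies $a_{t+k}-a_t\le4k\ln K/\sqrt M$. Given $Z_{\le t}$, the relative entropy of $(Z_{t+1},\dots,Z_{t+k})$ with respect to $\mu_t^{\otimes k}$ has expectation

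$$\sum_{j<k}(a_{t+j}-a_t)\le4k^2\ln K/\sqrt M.\tag{7}$$

*The marginal.* Let $\nu'$ be the node marginal of $\mu_t$. Since the nodes are independent, the mutual information $I$ satisfies

$$E\,\mathrm{KL}(\nu'\|\nu)=I(\theta_{t+1};Z_{\le t})\le\frac{I(\theta_{>t};Z_{\le t})}{M-t}\le\frac{t\ln K}{M-t}\le\frac{2\ln K}{\sqrt M}.\tag{8}$$

*The budget.* All of $Z_{t+1},\dots,Z_M$ have conditional law $\mu_t$. Its mean cost is therefore at most $M/(M-t)$ in each resource. Multiply $\mu_t$ by $(1-t/M)\min(1,\nu(\theta)/\nu'(\theta))$, and add mass on free actions until the node marginal is $\nu$. The result is $\nu\otimes q$ for a fractional move $q$. Its total variation distance from $\mu_t$ is at most $t/M$ plus the distance between $\nu'$ and $\nu$.

By Pinsker's inequality applied to (7) and (8), the law of $(Z_{t+1},\dots,Z_{t+k})$ is within $O(k\sqrt{\ln K}M^{-1/4})$ of a mixture of the required products. This proves the lower estimate for $E\,S^\circ U$. The upper estimate is symmetric. ∎

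*Proof of Theorem 3.* Put $s=\lfloor m^{1/4^T}\rfloor$, $k_0=1$ and $k_h=(sk_{h-1})^4$. Starting from $U_0=\nu(H)$, let $U_h(\nu)$ be the expectation of $S^\circ U_{h-1}$ on $k_h$ nodes drawn from $\nu$. Then $U_h$ has degree $k_h$, and by Lemma 7 it is within $c'\sqrt{\ln K}/s$ of $SU_{h-1}$.

Since $(sk_{T-1})^2=s^{2(4^T-1)/3}\le m$, the error (6) is at most $(5n+1)/s$ for each of $U_0,\dots,U_{T-1}$. Adding the errors as in (2) proves the theorem. ∎

## EXAMPLE

The assumption that moves are observed after each stage cannot be dropped from Theorem 1. Consider $m$ identical cells with three stages.

At the first stage Min chooses in each cell a sign $b_i$ and a password in $[m^2]$, while Max guesses the password. Max is shown $b_i$ if his guess is right, and nothing otherwise. At the second stage Max chooses a sign $a_i$ and earns $a_ib_i/16$. Everything is then revealed. At the third stage Max faces the budget problem (4) with $X_i=b_i/4$ and $\tau=1/m$. This is worth $(1-\bar b^2)/16$, less at most $3/m$.

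Let Min use one random sign for all cells, and independent uniform passwords. Max learns the sign with probability at most $1/m$, so the value is at most $1/(16m)$.

Now take $r$ copies of every cell, and let Max guess uniformly and independently. Whatever Min does, each sign is exposed independently with probability $m^{-2}$. This gives Max an unbiased estimate of $\bar b$ with variance at most $m/r$. By playing the sign of the estimate everywhere he obtains at least

$$\frac{|\bar b|-2\sqrt{m/r}}{16}+\frac{1-\bar b^2}{16}-\frac3m\ \ge\ \frac1{16}-\frac{\sqrt{m/r}}8-\frac3m .$$

Replication thus changes the value per cell by a constant, however large $m$ may be. The payoffs are bounded, so this remains true after rescaling them to $[0,1]$. No function of the population alone can approximate such games uniformly.

## SUMMARY

For a fixed number of resources and of observed simultaneous stages, with bounded payoffs, free actions and a separate budget at each stage, a large allocation game decomposes approximately into single-cell Lagrangians. No bound on the finite strategy sets is required.

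The worst gap is at most of order $\sqrt{\log m/m}$ for two stages. For three it lies between two negative powers of $\log^*m$, and each further stage applies $\log^*$ once more. Bounded action sets restore a polynomial rate. Lasting concealment destroys the uniform approximation.

We have not determined the exact power of $\ell$ in Theorem 1 or the best exponent in Theorem 3, and we have not treated stocks carried from stage to stage. The formulas constructed here are far too large for practical computation.
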